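# A SHORT PROOF OF THE REACHABILITY SURROGATE THEOREM FOR TEMPORAL-LOGIC REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning with Büchi objectives must draw its training signal from finite rollouts. The main theorem behind RACE (Anonymous, 2027) states that the mean output of a reachability discriminator equals a finite-rollout objective, which after scaling bounds an infinite-time objective from below. We prove this theorem under its original assumptions without computing the optimal discriminator. The identity follows from one application of $\log z\le z-1$, and the lower bound from one inclusion of events. The same argument gives the identity for discriminators that cannot represent the true label probability, provided their output bias is optimal. We also give short proofs of the two accompanying results on Büchi satisfaction.

## 1 INTRODUCTION

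Linear Temporal Logic (LTL) describes tasks that never finish, such as patrolling several regions while staying safe (Pnueli, 1977). After translation to a limit-deterministic Büchi automaton (Sickert et al., 2016), such a task asks the agent to visit an accepting set infinitely often. Finite rollouts generally cannot establish this event, so learning methods optimize a surrogate.

RACE (Anonymous, 2027) trains a discriminator to predict whether the rest of a rollout reaches acceptance. Its Theorem 1 relates the discriminator's mean output to an infinite-time reachability objective. The original proof minimizes cross-entropy at each state, expresses the minimizer as a mixture of reachability probabilities over the remaining horizons, integrates that mixture, and compares two discounted series.

In this paper, we show that these intermediate computations can be dropped. The key observation is that the theorem concerns only the *mean* of the discriminator, which can be read off directly from a comparison of two losses. For the lower bound, we inspect the trajectory at a geometric random time, so that the two sides become probabilities of nested events. The proof uses the Markov property at fixed times, elementary conditioning, and $\log z\le z-1$. It appears in full in Appendix A.1.

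## 2 RELATED WORK

The closest work is Anonymous (2027), to which Theorems 1–3 below are due; we know of no other proof of its Theorem 1. Identifying the cross-entropy minimizer with a conditional probability is the usual way to interpret such predictors, as in the analysis of reachability heads by Li et al. (2026). Brozovich et al. (2026) also train a predictor of future acceptance, but study the information in its features. For eventual discounting, Voloshin et al. (2023) bound the satisfaction error by the number of accepting visits on failing trajectories, a quantity that reappears in Theorem 3.

Our tools are classical. Reading a discount factor as a geometric random time is standard (Puterman, 1994). Applying $\log z\le z-1$ to a likelihood ratio is the textbook proof of Gibbs' inequality, and inserting an exponential tilt is the idea behind the variational formula of Donsker & Varadhan (1983). Agreement between mean prediction and mean label is known in actuarial statistics as the balance property (Denuit et al., 2026). Błasiok et al. (2023) develop the broader connection between calibration and optimality under post-processing. Our contribution is to assemble these ideas into a direct proof of the RACE theorem.

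## 3 BACKGROUND AND PROBLEM SETUP

### 3.1 Product Process and Reachability Objectives

Fix an initial distribution on the product $S^\times$ of the environment and automaton state spaces, which may be continuous. A stationary Markov policy $\pi$ induces a time-homogeneous Markov chain $(x_t)_{t\ge0}$. Let $F\subseteq S^\times$ be the measurable set of accepting states.

**Definition 1 (Waiting time and reachability).** *With $\inf\emptyset=\infty$, put*
$$W_t:=\inf\{k\ge0:x_{t+k}\in F\},\qquad q_h^\pi(x):=\Pr\nolimits_\pi(W_0\le h\mid x_0=x).$$

**Definition 2 (Objectives).** *For integers $L\ge T\ge1$ and $0<\gamma<1$, put $H(t):=T-t$ for $0\le t<T$, $Z_T:=\sum_{t<T}\gamma^t$, and*
$$J_H(\pi):=\frac1{Z_T}\sum_{t=0}^{T-1}\gamma^t\,\mathbb E_\pi[q^\pi_{H(t)}(x_t)],\qquad J_L^{\infty,\gamma}(\pi):=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\mathbb E_\pi[q_L^\pi(x_t)].$$

### 3.2 Discriminator Learning

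A discriminator is a measurable function $f:S^\times\to[0,1]$. On a training pair $(X,Y)$ with $Y\in\{0,1\}$, its likelihood and population cross-entropy are
$$\ell_f:=Yf(X)+(1-Y)(1-f(X)),\qquad \mathcal L(f):=-\mathbb E[\log\ell_f]\in[0,\infty].$$
An expectation without a subscript is taken over the training pair. The assumptions are those of Anonymous (2027, Appendix C.1).

**A1 (Sampling).** A time $t<T$ is drawn with probability $\gamma^t/Z_T$, independently of a trajectory of $\pi$, and $X=x_t$. The law of $(t,x_t)$ is denoted $d^\pi_{T,\gamma}$.

**A2 (Labels).** The label is $Y=\mathbf 1\{W_t\le H(t)\}$, read from the same trajectory with no resampling.

**A3 (Optimization).** The discriminator class contains a version of $p(x):=\Pr(Y=1\mid X=x)$, and $q_\psi$ minimizes $\mathcal L$ over the class. The outputs $0$ and $1$ are permitted.

## 4 FROM FINITE ROLLOUTS TO RECURRENT ACCEPTANCE

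### 4.1 The Reachability Surrogate

**A geometric starting time.** Both objectives concern the wait for acceptance from a random time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. The infinite-time objective asks that this wait be at most $L$. The scaled rollout objective asks that $\tau<T$ and that the wait be at most $T-\tau$, which is a stronger requirement.

**A tilted likelihood ratio.** Optimality makes the mean of $\log(\ell_{q_\psi}/\ell_p)$ nonnegative. Multiplying this ratio by $e^{\theta Y}$ brings the mean label into its expected logarithm and the mean prediction into its expectation. Comparing the two for small $\theta$ of either sign shows that the means agree.

**Theorem 1 (Reachability surrogate; Anonymous, 2027).** *Assume A1–A3. For all integers $L\ge T\ge1$ and all $0<\gamma<1$:*

*(i)* $\mathbb E_{(t,x_t)\sim d^\pi_{T,\gamma}}[q_\psi(x_t)]=J_H(\pi)$;

*(ii)* $q^\pi_{H(t)}(x)\le q^\pi_L(x)$ *for every state $x$ and every* $0\le t<T$;

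*(iii)* $(1-\gamma^T)J_H(\pi)\le J_L^{\infty,\gamma}(\pi)$.

**Comparison with the original proof.** The main simplification is in part (i). The original argument takes the statewise cross-entropy minimizer as known, with a limiting convention at $0$ and $1$. Passing from a population minimizer to that statewise minimizer requires its uniqueness. The argument then conditions on the sampling time to obtain a mixture over horizons, which it finally averages out. Appendix A.1 replaces all of this with a chain of three inequalities. It needs no statewise optimization, uniqueness, or horizon mixture. Part (iii) becomes an inclusion of events and no longer depends on part (ii). Part (ii) is immediate in both proofs.

**Beyond realizability.** Because our proof never identifies $q_\psi$ with $p$, it also works in cases where they differ. Adding $\theta$ to the logit of $q_\psi$ gives the discriminator
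$$f_\theta:=\frac{e^\theta q_\psi}{1-q_\psi+e^\theta q_\psi}.$$

**Proposition 1 (An optimal output bias suffices).** *Theorem 1 remains true if A3 is replaced by the following condition: $\mathcal L(q_\psi)<\infty$, and $\mathcal L(q_\psi)\le\mathcal L(f_\theta)$ for all $\theta$ near zero.*

This is the balance property in the present setting. It covers every finite-loss local minimizer of $\mathcal L$ for a network with a sigmoid output and a free output bias.

For example, start uniformly on two absorbing states, exactly one of which is accepting, and allow only constant discriminators. The minimizer is $q_\psi\equiv1/2$, whereas $p$ takes the values $0$ and $1$. The identification used in the original proof fails at both states, but the mean output still equals $J_H(\pi)=1/2$.

### 4.2 Connections to Büchi Satisfaction

Let $\mathcal A:=\{x_t\in F\text{ infinitely often}\}$ and $B(\pi):=\Pr_\pi(\mathcal A)$. Write $\mathrm{Reach}(\pi)$ for the reachable states. We use only that this set contains each $x_t$ almost surely.

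**Theorem 2 (Recurrence; Anonymous, 2027).** *If $q^\pi_L\ge\varepsilon>0$ on $\mathrm{Reach}(\pi)$ for some finite $L$, then $B(\pi)=1$.*

This is also a standard consequence of Lévy's zero–one law (see Durrett, 2019). The argument in Appendix A.2 needs neither that law nor the original iteration over blocks of time.

**Satisfaction of optimal policies.** Let $\Pi$ be a class of stationary Markov policies, let $B^*:=\sup_{\pi\in\Pi}B(\pi)$, and let $N_F$ count the accepting visits of a trajectory. Consider the following conditions, with finite $R,M\ge0$. Each is imposed only when its conditioning event has positive probability.

**B1 (Waiting times).** $\mathbb E_\pi[W_t\mid\mathcal A]\le R$ for all $\pi\in\Pi$ and $t\ge0$.

**B2 (Visit counts).** $\mathbb E_\pi[N_F\mid\mathcal A^c]\le M$ for all $\pi\in\Pi$.

**Theorem 3 (Near-optimal satisfaction; Anonymous, 2027).** *Assume B1–B2. For all integers $L\ge1$, all $0<\gamma<1$, and all $\pi\in\Pi$,*
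$$-\frac R{L+1}\le J_L^{\infty,\gamma}(\pi)-B(\pi)\le(1-\gamma)(L+1)M.\tag{1}$$
*Hence any maximizer $\pi^*$ of $J_L^{\infty,\gamma}$ over $\Pi$ satisfies*
$$B^*-B(\pi^*)\le\frac R{L+1}+(1-\gamma)(L+1)M,$$
*and this bound tends to zero when $L\to\infty$ and $(1-\gamma)(L+1)\to0$.*

Appendix A.3 keeps the two estimates of the original proof. The geometric time turns them into bounds on the two ways in which a pair of events can disagree.

## 5 CONCLUSION

The reachability surrogate theorem follows from one likelihood-ratio inequality and one inclusion of events. Its discriminator identity does not require knowing the discriminator's value at any state.

**Limitations and future work.** The original proof is already short, so the gain lies mainly in the steps removed, and the saving in length is modest. Our results concern the basic discriminator under on-policy population training. They do not cover the staged discriminators, class-balanced replay, or policy updates used in the RACE implementation. Relating those components to satisfaction would require further analysis.

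## A PROOFS OF THEOREMS

### A.1 The Reachability Surrogate

**Proof of Theorem 1.** Draw $\tau$ independently of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Then $\Pr(\tau<T)=1-\gamma^T$, and conditioning on $\tau<T$ gives the sampling time in A1. The Markov property gives $\mathbb E_\pi[q_h^\pi(x_t)]=\Pr_\pi(W_t\le h)$, so Definition 2 reads
$$J_L^{\infty,\gamma}(\pi)=\Pr\nolimits_\pi(W_\tau\le L),\qquad J_H(\pi)=\Pr\nolimits_\pi(W_\tau\le T-\tau\mid\tau<T)=\mathbb E[Y].\tag{2}$$

**(i) Mean of the discriminator.** By A3, $\mathcal L(q_\psi)\le\mathcal L(p)$, and $\mathcal L(p)$ is finite because $a\log a$ is bounded on $[0,1]$. Both likelihoods are therefore almost surely positive, with integrable logarithms. For $\theta\in\mathbb R$, put $\Lambda:=e^{\theta Y}\ell_{q_\psi}/\ell_p$. Then
$$\theta\,\mathbb E[Y]\;\le\;\mathbb E[\log\Lambda]\;\le\;\mathbb E[\Lambda]-1\;\le\;(e^\theta-1)\,\mathbb E[q_\psi(X)].\tag{3}$$
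The first inequality is $\mathcal L(q_\psi)\le\mathcal L(p)$, and the second is $\log z\le z-1$. For the third, the conditional probability of each label cancels the denominator $\ell_p$:
$$\mathbb E[\Lambda\mid X]=e^\theta q_\psi(X)\mathbf 1_{\{p(X)>0\}}+(1-q_\psi(X))\mathbf 1_{\{p(X)<1\}}\le1+(e^\theta-1)q_\psi(X).$$
Divide Eq. (3) by $\theta$ and let $\theta\to0$ from each side. This gives $\mathbb E[q_\psi(X)]=\mathbb E[Y]=J_H(\pi)$.

**(ii) Comparison of horizons.** The probability $q_h^\pi(x)$ is nondecreasing in $h$, and $H(t)\le L$.

**(iii) Comparison of objectives.** Since $T-\tau\le L$, Eq. (2) gives
$$(1-\gamma^T)J_H(\pi)=\Pr\nolimits_\pi(\tau<T,\ W_\tau\le T-\tau)\le\Pr\nolimits_\pi(W_\tau\le L)=J_L^{\infty,\gamma}(\pi).\qquad\square$$

**Proof of Proposition 1.** Only part (i) used A3. Replace $p$ by $f_\theta$ in the definition of $\Lambda$. For either value of $Y$, the ratio is then $\Lambda=1+(e^\theta-1)q_\psi(X)$ almost surely, so the third step of Eq. (3) is an equality. For $\theta$ near zero, the first step is the hypothesis $\mathcal L(q_\psi)\le\mathcal L(f_\theta)$. The second step and the limit $\theta\to0$ are unchanged. $\square$

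### A.2 Recurrence

**Proof of Theorem 2.** Fix $k\ge0$. The event $\{W_k\ge n\}$ is determined by the states before time $k+n$, and on it $W_k=n+W_{k+n}$. The Markov property at time $k+n$ gives
$$\varepsilon\Pr\nolimits_\pi(W_k\ge n)\le\Pr\nolimits_\pi(n\le W_k\le n+L)\le\Pr\nolimits_\pi(n\le W_k<\infty).$$
Letting $n\to\infty$ yields $\varepsilon\Pr_\pi(W_k=\infty)\le0$. Thus almost surely every $W_k$ is finite, which is the event $\mathcal A$. $\square$

### A.3 Satisfaction of Optimal Policies

**Proof of Theorem 3.** Put $G:=\{W_\tau\le L\}$. The first identity in Eq. (2) does not involve $T$, and gives
$$J_L^{\infty,\gamma}(\pi)-B(\pi)=\Pr\nolimits_\pi(G\setminus\mathcal A)-\Pr\nolimits_\pi(\mathcal A\setminus G).$$
Outside $G$ we have $W_\tau\ge L+1$. By B1 and the independence of $\tau$,
$$\Pr\nolimits_\pi(\mathcal A\setminus G)\le\frac{\mathbb E_\pi[W_\tau\mathbf 1_{\mathcal A}]}{L+1}\le\frac R{L+1}.$$
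Given the trajectory, $G$ requires $\tau$ to fall between $0$ and $L$ steps before an accepting visit. There are at most $(L+1)N_F$ such times, each with probability at most $1-\gamma$. By B2,
$$\Pr\nolimits_\pi(G\setminus\mathcal A)\le(1-\gamma)(L+1)\,\mathbb E_\pi[N_F\mathbf 1_{\mathcal A^c}]\le(1-\gamma)(L+1)M.$$
This proves Eq. (1). For every $\pi\in\Pi$, it follows that
$$B(\pi)-\frac R{L+1}\le J_L^{\infty,\gamma}(\pi)\le J_L^{\infty,\gamma}(\pi^*)\le B(\pi^*)+(1-\gamma)(L+1)M.$$
Taking the supremum over $\pi$ completes the proof. $\square$
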